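# The Exact Noise Exponent of Recurrent Neural Networks Without Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent neural networks (RNN) accumulate input noise over time. Amini, Liu and Motee bounded the resulting mean-square output deviation by a constant times the noise variance $\sigma^2$, uniformly in time, when the state map has Lipschitz constant below $1/\sqrt2$. We remove the contraction requirement and find the true dependence on $\sigma$. For analytic networks with bounded state, including tanh and gated recurrent networks, the optimal bound is $\sigma^{\min\{\alpha,2\}+o(1)}$, where $\alpha$ is the order at which the moments of the back-propagated gradient start to grow exponentially. One marginal case is excluded, and a weak forgetting property is needed when $0<\alpha\le1$. For almost all weights of a tanh network with nondegenerate independent data, input noise alone produces such a law at the output, in any dimension. The threshold $\alpha=2$ also separates accuracy from failure of the linearized robustness estimate.

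## I. Introduction

A recurrent network is a nonlinear dynamical system driven by its data, so its sensitivity to corrupted inputs can be studied with tools from control theory. Amini, Liu and Motee [1] measure this sensitivity by the mean-square distance between the noisy and the clean output. Their Theorem 2 bounds it uniformly in time when the Lipschitz constant $\lambda$ of the state map is below $1/\sqrt2$, and a corollary reaches $\lambda<1$ for the basic RNN. Stochastic contraction theory gives related estimates [2], including bounds for additive noise that are tight over the Lipschitz class [3] and extensions to time-varying metrics [4]. These bounds rely on worst-case contraction to stay finite over long horizons. The most robust network trained in [1], however, has $\lambda\approx3$.

Contraction on average is a classical substitute [5]. It has been used for state-space models with random inputs [6] and for robustness of noise-induced synchronization [7]. It provides sufficient conditions, but does not identify the response of a given network.

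Moment Lyapunov exponents [8] carry finer information. Their positive zero gives the tail of linear random recursions [9]. They also govern the approach and separation of two trajectories with identical forcing, for nondegenerate stochastic flows [10] and random circle maps [11]. Power laws for trajectory separation have long been predicted in physics [12], so the form of our answer is suggested by these works. To our knowledge, a matching upper and lower bound has not been proved for general nonlinear networks. Their Jacobians may be singular or reducible, and their inputs may have much lower dimension than their state.

We begin with an elementary bound that contains Theorem 2 of [1], and then derive fractional upper bounds. The main results are Theorem 3, which gives the exact noise exponent of an individual network, and Theorem 4, which shows that input noise alone attains the corresponding exponent in generic tanh networks. The lower bounds use complex analysis, in the spirit of Yomdin [13], in place of the spectral theory of [9]–[11]. Finally, we determine when the covariance estimator of [1] is accurate.

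## II. Problem Statement

Consider a network and its noisy copy,
$$
\begin{aligned}
x_t&=F(x_{t-1},u_t), & y_t&=G(x_t),\\
\tilde x_t&=F(\tilde x_{t-1},u_t+w_t), & \tilde y_t&=G(\tilde x_t).
\end{aligned}
$$
The inputs lie in $\mathbb R^d$. The states lie in a closed convex set $Q\subseteq\mathbb R^n$ with $F(Q\times\mathbb R^d)\subseteq Q$. The noises $w_t\sim\mathcal N(0,\Sigma_t)$ are independent, and $\tilde x_0$ is the projection onto $Q$ of an independent $\mathcal N(x_0,\Gamma)$ vector. Norms are Euclidean or induced.

**Assumption 1.** $F$ is $\lambda$-Lipschitz in the state and $\kappa_u$-Lipschitz in the input, and $G$ is $\kappa_G$-Lipschitz.

The data $u_t$ are a fixed measurable function of a time-homogeneous Markov chain $\xi_t$. The chain has an arbitrary state space and is independent of all the noise. This covers independent and hidden Markov data. It also covers the fixed sequences of [1], by letting $\xi_t$ be the pair consisting of the sequence and $t$. Expectations are over both data and noise.

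The robustness measure is
$$
\rho_t=\mathbb E\|\tilde y_t-y_t\|^2,\qquad \rho_\infty=\limsup_{t\to\infty}\rho_t .
$$
Theorem 2 of [1], with the constants and indices that its recursion yields, reads
$$
\rho_t\le\kappa_G^2\Big((2\lambda^2)^t\operatorname{Tr}\Gamma+2\kappa_u^2\sum_{s=1}^{t}(2\lambda^2)^{t-s}\operatorname{Tr}\Sigma_s\Big).\tag{1}
$$
This bound is uniform in the initial state. It depends on the noise only through traces, and on $G$ only through $\kappa_G$. For a given $F$, the best time-uniform bound of this kind is $\kappa_G^2\bar\rho(\sigma)$, where
$$
\bar\rho(\sigma)=\sup\mathbb E\|\tilde x_t-x_t\|^2 .
$$
The supremum runs over $t\ge0$, $x_0\in Q$, $\xi_0$, and all covariances $\Gamma,\Sigma_s$ of trace at most $\sigma^2$.

The *problem* is to find the order of $\bar\rho(\sigma)$ and of $\rho_\infty$ as $\sigma\to0$, without restricting $\lambda$.

**Assumption 2.** $Q$ is compact, with nonempty interior and diameter $D$. For some $r>0$, the map $F$ has a bounded holomorphic extension to
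$$
\{(x+z,u+z'):\ x\in Q,\ u\in\mathbb R^d,\ z\in\mathbb C^n,\ z'\in\mathbb C^d,\ \|z\|,\|z'\|<2r\}.
$$

The tanh and logistic functions are bounded and holomorphic on a strip. Hence basic tanh networks and gated recurrent units satisfy Assumption 2 for all weights, with $Q=[-1,1]^n$. By Cauchy's estimates, the first and second derivatives of $F$ are bounded on $Q\times\mathbb R^d$.

**Remark 1.** Assumption 2 is in force everywhere except in Theorem 1. The letters $c,K$ denote positive constants that may change between lines. They never depend on time, on the initial conditions, on $\sigma$, or on the level $R$ used below. We put $L=\max\{1,\lambda\}$.

## III. Gradient Moments and the Critical Order

Let $\phi_{t,s}(x)$ be the clean state at time $t$ when the state at time $s$ is $x$. Write $\phi_t=\phi_{t,0}$ and $J_t(x)=\nabla\phi_t(x)$. This is the matrix responsible for vanishing and exploding gradients [14].

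Let $X\subseteq Q$ be nonempty, closed and *invariant*, meaning $F(X\times\mathbb R^d)\subseteq X$. For $p>0$ set
$$
M_t(p)=\sup_{x\in X,\ \xi_0}\mathbb E\|J_t(x)\|^p .
$$
The chain rule and the Markov property give $M_{t+s}\le M_tM_s$. Therefore
$$
\Lambda(p):=\lim_{t\to\infty}\tfrac1t\log M_t(p)=\inf_{t\ge1}\tfrac1t\log M_t(p)\in[-\infty,\,p\log L].\tag{2}
$$

**Definition 1.** The *critical order* on $X$ is $\alpha=\inf\{p>0:\Lambda(p)>0\}$, with $\inf\emptyset=\infty$. The network is *marginal* on $X$ if $\alpha>0$ and $\Lambda$ vanishes identically on $(0,\alpha)$.

By Jensen's inequality $\Lambda(p)/p$ is nondecreasing, so $\Lambda>0$ on $(\alpha,\infty)$. By Hölder's inequality $\Lambda$ is convex. Together these facts give $\Lambda<0$ throughout $(0,\alpha)$, unless the network is marginal.

**Definition 2.** The network is *forgetful* if for every $\epsilon>0$ there are $k$ and $c>0$ such that
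$$
\mathbb P\big(\|\phi_k(x)-\phi_k(x')\|\le\epsilon\big)\ge c\qquad\text{for all }x,x'\in Q\text{ and all }\xi_0 .
$$

**Remark 2.** If $\Lambda(1)<0$ on $X=Q$, the network is forgetful. Indeed, integrating $J_k$ along a segment gives $\mathbb E\|\phi_k(x)-\phi_k(x')\|\le DM_k(1)\to0$.

## IV. Calculating Upper Bounds Without Contraction

Our first bound uses a standard telescoping argument and also covers ReLU networks. Define
$$
\ell_k=\sup_{x\ne x',\ \xi_0}\frac{(\mathbb E\|\phi_k(x)-\phi_k(x')\|^2)^{1/2}}{\|x-x'\|}\le\lambda^k .
$$

**Theorem 1.** Under Assumption 1 alone,
$$
\rho_t\le\kappa_G^2\Big(\ell_t\sqrt{\operatorname{Tr}\Gamma}+\kappa_u\sum_{s=1}^t\ell_{t-s}\sqrt{\operatorname{Tr}\Sigma_s}\Big)^2,\tag{3}
$$
and the right side never exceeds that of (1). If $\ell_k<1$ for some $k$ and $\Sigma_s=\Sigma$, then
$$
\rho_\infty\le(\kappa_u\kappa_G)^2\Big(\frac{\ell_0+\dots+\ell_{k-1}}{1-\ell_k}\Big)^2\operatorname{Tr}\Sigma .
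$$

*Proof.* We have
$$
\tilde x_t-x_t=\phi_t(\tilde x_0)-\phi_t(x_0)+\sum_{s=1}^t\big[\phi_{t,s}(\tilde x_s)-\phi_{t,s}(F(\tilde x_{s-1},u_s))\big].
$$
Given the history up to time $s$, the $s$-th bracket has second moment at most $\ell_{t-s}^2\kappa_u^2\|w_s\|^2$. Minkowski's inequality gives (3).

To recover (1), use $\ell_k\le\lambda^k$ and apply the Cauchy–Schwarz inequality with the weights $2^{-t}$ and $2^{-(t-s+1)}$, $1\le s\le t$, which sum to one. The last claim follows from $\ell_{j+k}\le\ell_j\ell_k$. ∎

When no $\ell_k$ is below one, a lower moment may still contract. We use it through a truncated distance, a familiar device for iterated random maps.

**Theorem 2.** Suppose that the network is forgetful and that $\Lambda(p)<0$ on $X$. There is $\mu<1$ such that
$$
\mathbb E\|\tilde x_t-x_t\|^p\le K\big(\mu^t\,\mathbb E\|\tilde x_0-x_0\|^p+\sigma^p\big)\tag{4}
$$
whenever $x_0\in X$ and $\operatorname{Tr}\Sigma_s\le\sigma^2$ for all $s$. Here $\tilde x_0$ may be any $Q$-valued variable independent of the data and the input noise.

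*Proof.* Choose $k$ with $2^pM_k(p)\le1/4$. The second derivative of $\phi_k$ is bounded uniformly in the inputs, so
$$
\|\phi_k(x')-\phi_k(x)\|\le\big(\|J_k(x)\|+K\|x'-x\|\big)\|x'-x\| .
$$
Choose $\epsilon>0$ with $2^p(K\epsilon)^p\le1/4$, and define the metric $\mathsf d(x,x')=\min\{\|x-x'\|,\epsilon\}$. For $x\in X$ and $x'\in Q$,
$$
\mathbb E\,\mathsf d(\phi_k(x),\phi_k(x'))^p\le
\begin{cases}\frac12\,\mathsf d(x,x')^p,&\|x-x'\|\le\epsilon,\\[2pt] \mathsf d(x,x')^p,&\text{always.}\end{cases}
$$
By invariance and the Markov property, the same holds for every positive multiple of $k$.

Apply forgetfulness with tolerance $\epsilon/(2L^k)$, and then wait at most $k$ further steps. This gives a positive multiple $k'$ of $k$ such that $\|\phi_{k'}(x)-\phi_{k'}(x')\|\le\epsilon/2$ with probability at least $c$. Use this for the pairs with $\|x-x'\|>\epsilon$. For all $x\in X$ and $x'\in Q$ we obtain
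$$
\mathbb E\,\mathsf d(\phi_{k'}(x),\phi_{k'}(x'))^p\le\mu_0\,\mathsf d(x,x')^p,
\qquad \mu_0=\max\{\tfrac12,\,1-c(1-2^{-p})\}<1 .
$$

For $j\le k'$, Assumption 1 gives
$$
\|\tilde x_{t+j}-\phi_{t+j,t}(\tilde x_t)\|\le\kappa_uL^{k'}\sum_{s=t+1}^{t+k'}\|w_s\|,
$$
and the right side has $p$-th moment at most $K\sigma^p$. Put $q=\max\{p,1\}$ and $a_t=(\mathbb E\,\mathsf d(x_t,\tilde x_t)^p)^{1/q}$. The functional $Z\mapsto(\mathbb E|Z|^p)^{1/q}$ is subadditive, so
$$
a_{t+k'}\le\mu_0^{1/q}a_t+K\sigma^{p/q},\qquad a_{t+j}\le K(a_t+\sigma^{p/q}).
$$
Iterating proves (4), since $\mathsf d$ is comparable to the Euclidean distance on $Q$. ∎

## V. Matching Lower Bounds for the Robustness Measure

Two steps are needed. An exploding moment must produce large gradients with polynomial probability in logarithmic time. A large gradient must then produce an actual deviation, although the linearization need not be accurate at that scale.

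**Lemma 1.** Let $\Lambda(p)>0$ on $X$, let $R>1$, and put $t=\lceil\log(2R^p)/\Lambda(p)\rceil$. For some $x\in X$ and some $\xi_0$,
$$
\mathbb P\Big(\max_{s\le t}\|J_s(x)\|\ge R\Big)\ge\tfrac13(LR)^{-p}.
$$

*Proof.* Let $q$ be the supremum of this probability over $x$ and $\xi_0$, and let $M^*=\max_{s\le t}M_s(p)<\infty$. At the first time the Jacobian norm reaches $R$, it is at most $LR$. Conditioning at that time gives
$$
M^*\le R^p+q(LR)^pM^* .
$$
By (2), $M^*\ge e^{t\Lambda(p)}\ge2R^p$. Hence $q(LR)^p\ge1/2$. ∎

**Lemma 2.** For every $\theta\in(0,1)$ there is $\eta>0$ with the following property. Fix any real input sequence, any $t$, and any $a>0$. Let $\gamma$ be holomorphic on $\{g\in\mathbb C:|g|<a\}$, with $\gamma([0,a))\subseteq Q$ and $\|\gamma(g)-\gamma(0)\|\le r$. Put $\gamma_s=\phi_s\circ\gamma$. If
$$
\max_{s\le t}\|\gamma_s'(0)\|>\frac{r}{a\theta^t},\tag{5}
$$
then there is $s\in\{1,\dots,t\}$ such that, for every $z\in\mathbb R^n$,
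$$
\operatorname{Leb}\{g\in[0,a):\|\gamma_s(g)-z\|>\eta\}\ge a\theta^t/4 .\tag{6}
$$

*Proof.* Let $M_F$ bound the extension of $F$. We first claim that some $\eta>0$ has the following property. If $f$ is holomorphic on the unit disc, $\|f\|\le M_F$, and $f$ is within $\eta$ of a constant on a subset of $[0,\frac12]$ of measure at least $\frac14$, then
$$
\|f(g)-f(0)\|\le r\qquad\text{for }|g|\le\theta .
$$

Otherwise there are counterexamples $f_j$ for $\eta=1/j$, with constants $z_j$ and sets $E_j$. By Montel's theorem, along a subsequence $f_j\to f$ locally uniformly and $z_j\to z$. The points lying in infinitely many sets $E_j$ of this subsequence have measure at least $\frac14$, and $f=z$ at each of them. The identity theorem makes $f$ constant. Uniform convergence on $|g|\le\theta$ then contradicts the choice of $f_j$.

Now suppose that for each $s\in\{1,\dots,t\}$ some $z_s$ violates (6). We show by induction that $\gamma_s$ is holomorphic on $|g|<a\theta^s$ and satisfies $\|\gamma_s(g)-\gamma_s(0)\|\le r$ there.

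This holds for $s=0$. If it holds for $s-1$, Assumption 2 shows that $\gamma_s=F(\gamma_{s-1},u_s)$ is holomorphic and bounded by $M_F$ on $|g|<a\theta^{s-1}$. It is within $\eta$ of $z_s$ on at least half of $[0,a\theta^{s-1}/2]$. The claim, after rescaling, completes the induction.

Cauchy's estimate now gives $\|\gamma_s'(0)\|\le r/(a\theta^s)$ for all $s\le t$, contradicting (5). ∎

The factor $\theta$ can be arbitrarily close to one. Over a logarithmic horizon, the loss $\theta^t$ is therefore an arbitrarily small power of $\sigma$.

**Theorem 3.** Let $\alpha$ be the critical order on $X=Q$.

1. For small $\sigma$ we have $\bar\rho(\sigma)\ge c\sigma^2$. For every $p>\alpha$, we also have $\bar\rho(\sigma)\ge\sigma^p$ for small $\sigma$.
2. Suppose that the network is not marginal. If $0<\alpha\le1$, suppose also that it is forgetful. Then
$$
\lim_{\sigma\to0}\frac{\log\bar\rho(\sigma)}{\log\sigma}=\min\{\alpha,2\}.
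$$
If moreover $\alpha>2$, then $c\sigma^2\le\bar\rho(\sigma)\le K\sigma^2$ for small $\sigma$.

*Proof.* The bound $c\sigma^2$ follows by taking $t=0$ and an interior point $x_0$.

Fix $p>\alpha$ and $\epsilon>0$, and apply Lemma 1 with $R=\sigma^{-1-\epsilon}$. This gives $x$, $\xi_0$ and $t\le K\log(1/\sigma)$. Choose $\theta$, independently of $\sigma$, so that $\theta^t\ge\sigma^{\epsilon/2}$.

Let $Q$ contain the closed ball with center $z$ and radius $r_0$. Put $v_0=z-x$ and $v_i=z+r_0e_i-x$, where $e_1,\dots,e_n$ is the standard basis. The segments $x+[0,1]v_i$ lie in $Q$. Since $r_0e_i=v_i-v_0$, every matrix $J$ satisfies
$$
\max_{0\le i\le n}\|Jv_i\|\ge\frac{r_0}{2\sqrt n}\|J\| .
$$
Hence, for one fixed $i$, the event
$$
\mathcal E=\Big\{\max_{s\le t}\|J_s(x)v_i\|\ge cR\Big\}
$$
has probability at least $cR^{-p}$. This event depends only on the data.

Take $x_0=x$, $a=\sigma/D$, $\Gamma=a^2v_iv_i^T$ and $\Sigma_s=0$. Then $\tilde x_0$ is the projection of $\gamma(g)=x+gv_i$, where $g\sim\mathcal N(0,a^2)$. The projection is inactive for $g\in[0,a)$, and the density of $g$ there is at least $c/a$.

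For small $\sigma$, condition (5) holds on $\mathcal E$, because $r/(a\theta^t)\le K\sigma^{-1-\epsilon/2}$. Apply (6) with the clean state $x_s$ as the reference point. This yields
$$
t\,\bar\rho(\sigma)\ge\sum_{s=1}^t\mathbb E\|\tilde x_s-x_s\|^2\ge c\,\eta^2\theta^tR^{-p}.
$$
Thus $\bar\rho(\sigma)\ge\sigma^{p(1+\epsilon)+\epsilon}$ for small $\sigma$. Since $p>\alpha$ and $\epsilon>0$ were arbitrary, part 1 follows.

For part 2 with $\alpha=0$, it suffices to add $\bar\rho\le D^2$. If $\alpha>0$, then $\Lambda<0$ on $(0,\alpha)$, and the network is forgetful by hypothesis or by Remark 2. For $p<\alpha$ with $p\le2$, Theorem 2 and the inequality $\|\tilde x_t-x_t\|^2\le D^{2-p}\|\tilde x_t-x_t\|^p$ give $\bar\rho(\sigma)\le K\sigma^p$. Together with part 1, this proves both assertions. ∎

**Remark 3.** For deterministic data $\Lambda(p)=p\chi$, where $\chi\le\log\lambda$ is the worst-case growth rate of the Jacobian. A quadratic bound holds if $\chi<0$, and no power bound holds if $\chi>0$. Fractional exponents arise from averaging over data.

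## VI. The Basic RNN Under Input Noise Alone

The lower bound of Theorem 3 perturbs an unfavorable initial state, since a general $F$ may ignore its input. We now remove this perturbation, and also observe the state through a readout. Consider
$$
x_t=\tanh(Ax_{t-1}+Bu_t+b),\qquad y_t=Cx_t+b',\qquad Q=[-1,1]^n .\tag{7}
$$

**Assumption 3.** The matrix $A$ is invertible. The rows of $B$ are nonzero and distinct up to sign. No row of $A^{-1}B$ and no column of $C$ is zero. The data are i.i.d., each being the sum of an arbitrary random vector and an independent $\mathcal N(0,S)$ vector with $S\succ0$.

The conditions on the weights hold for Lebesgue-almost every $(A,B,C)$, even with one input and one output. The data have a continuous positive density $f$.

### A. Reachability and observability

Choose $v\in\mathbb R^d$ so that the numbers $\beta_i=(Bv)_i$ are nonzero and have distinct absolute values. As $\tau\to\infty$, $F(x,\tau v)$ tends to the corner $x^\infty=\operatorname{sign}(Bv)$, uniformly on $Q$.

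In this section, $X$ is the closure of the set of states reachable from $x^\infty$. Every nonempty closed invariant set contains $x^\infty$, so $X$ is the smallest such set. For each open set $O$ meeting $X$, there is $k$ with
$$
\mathbb P\big(\phi_k(Q)\subseteq O\big)>0 .\tag{8}
$$
To see this, apply $\tau v$ with $\tau$ large, followed by an input word leading from $x^\infty$ into $O$. By continuity, an open set of words maps $Q$ into $O$. In particular, the network is forgetful.

The next lemma uses the independence of shifted activations, as in the accessibility and observability theory of [15], [16].

**Lemma 3.** For every $x\in Q$:

1. $C\nabla_uF(x,\cdot)$ is not identically zero.
2. $CF(x,\cdot)$ and $CF(x',\cdot)$ are different functions whenever $x'\ne x$.
3. The matrix $W(x,\mathbf u)=\partial\phi_n(x)/\partial\mathbf u$ has rank $n$ for almost every $\mathbf u=(u_1,\dots,u_n)$.

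*Proof.* As $\tau\to\infty$, the function $\cosh^{\pm2}(h+\beta_i\tau)$ is asymptotic to a positive multiple of $e^{\pm2|\beta_i|\tau}$. For $h\ne h'$, the difference $\tanh(h+\beta_i\tau)-\tanh(h'+\beta_i\tau)$ is asymptotic to a nonzero multiple of $e^{-2|\beta_i|\tau}$. The rates are distinct, so a nontrivial linear combination over $i$ of any one of these families is nonzero for large $\tau$. This proves parts 1 and 2, using $Ax\ne Ax'$ for the latter.

For part 3, put $\Theta_k=\operatorname{diag}\cosh^{-2}(Ax_{k-1}+Bu_k+b)$, and define
$$
V_1=\operatorname{ran}B,\qquad V_{k+1}=A\Theta_kV_k+\operatorname{ran}B .
$$
The space $V_k$ depends only on $u_1,\dots,u_{k-1}$, and $\operatorname{ran}W=\Theta_nV_n$.

If $V_k=\mathbb R^n$, then $V_{k+1}=\mathbb R^n$. Otherwise take a nonzero $\omega\perp V_k$. For $u_k=\tau v$ with $\tau$ large, the first paragraph gives $\omega^T\Theta_k^{-1}A^{-1}B\ne0$. Hence $\operatorname{ran}B\not\subseteq A\Theta_kV_k$, and $\dim V_{k+1}>\dim V_k$.

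Some word therefore gives rank $n$. The real analytic function $\mathbf u\mapsto\det WW^T$ is not identically zero, so it vanishes only on a null set. ∎

We use this to transfer Lemma 1 to input gradients and to all initial states.

**Lemma 4.** Let $p>\alpha$, the critical order on $X$. For large $R$ there is $H\le K\log R$ such that, from every $x_0\in Q$,
$$
\mathbb P\Big(\max_{1\le s\le s'\le H,\ j\le d}\Big\|\frac{\partial x_{s'}}{\partial u_{s,j}}\Big\|\ge R\Big)\ge R^{-p}.
$$

*Proof.* **Local charts.** Suppose that $x\in X$ and $W(x,\mathbf u)$ has rank $n$. Choose $n$ independent columns of $W$, and let $\mathbf u''$ collect the remaining input coordinates. The map $(x,\mathbf u)\mapsto(x,\phi_n(x),\mathbf u'')$ is a local diffeomorphism.

Let $N$ be the local preimage of a small open box $O\times U\times U''$ around the image of $(x,\mathbf u)$. We call $N$ a chart. On $N$ we have $WW^T\succeq cI$. For $x'\in O$ and measurable $\psi\ge0$, a change of variables gives
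$$
c\int_U\psi\ \le\ \mathbb E\big[\psi(\phi_n(x'))\,\mathbf 1_{\{(x',\mathbf u)\in N\}}\big]\ \le\ K\int_U\psi .\tag{9}
$$
For $x'\notin O$, the expectation is zero.

For every $\delta>0$ there are finitely many charts $N_i$ such that
$$
\mathbb P\Big((x,\mathbf u)\notin\bigcup_iN_i\Big)\le\delta\qquad\text{for all }x\in X.\tag{10}
$$
Indeed, for fixed $x$, Lemma 3 gives a compact set of full-rank words with probability at least $1-\delta$. Finitely many charts cover its product with $\{x\}$, and hence its product with a neighborhood of $x$. Compactness of $X$ gives (10).

**Passing through a chart.** Choose $p_0>\alpha$ and $\epsilon>0$ with $p_0(1+\epsilon)<p$. Choose $\nu>0$ with $n\nu\log L\le\epsilon/2$. Set
$$
m=\lfloor\nu\log R\rfloor,\qquad\delta=e^{-(p+1)/\nu}.
$$
Then $L^{nm}\le R^{\epsilon/2}$ and $\delta^m\le KR^{-p-1}$. Fix charts satisfying (10). They do not depend on $R$.

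Apply Lemma 1 with moment $p_0$ and level $R^{1+\epsilon}$, obtaining $x\in X$ and $t\le K\log R$. Define
$$
\psi(z)=\mathbb P\Big(\max_{s\le t}\|J_s(z)\|\ge R^{1+\epsilon/2}\Big).
$$
Split the first $nm$ steps from $x$ into $m$ blocks of length $n$. Call a block good if its initial state and input word lie in a chart. By (10), the probability that no block is good is at most $\delta^m$.

Throughout these blocks the Jacobian norm is at most $R^{\epsilon/2}$. To reach $R^{1+\epsilon}$, the Jacobian started at the end of a good block must therefore reach $R^{1+\epsilon/2}$. A union bound over the blocks and the upper bound in (9) give
$$
\tfrac13(LR^{1+\epsilon})^{-p_0}\le\delta^m+Km\sum_i\int_{U_i}\psi .
$$
For large $R$, one chart thus satisfies $\int_{U_i}\psi\ge cR^{-p_0(1+\epsilon)}/\log R$.

**Starting anywhere.** By (8), every $x_0\in Q$ reaches $O_i$ at a fixed time with probability at least $c$. Consider the event that this happens, that the next block lies in $N_i$, and that the Jacobian $J$ started after this block reaches norm $R^{1+\epsilon/2}$ within $t$ steps. By the lower bound in (9), its probability is at least $c\int_{U_i}\psi$, which exceeds $R^{-p}$ for large $R$.

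On this event, the derivative with respect to the inputs of the block is $JW$, and $\|JW\|\ge c\|J\|\ge cR^{1+\epsilon/2}$. For large $R$, one of its $nd$ columns has norm at least $R$. The total time is at most $K\log R$. ∎

### B. The steady-state law

**Theorem 4.** Consider (7) under Assumption 3, with any $x_0\in Q$, $\Gamma=0$ and $\Sigma_t=\sigma^2I$. Let $\alpha$ be the critical order on $X$. For small $\sigma$ we have $\rho_\infty\ge c\sigma^2$, and for each $p>\alpha$ we have $\rho_\infty\ge\sigma^p$ for small $\sigma$. Unless the network is marginal on $X$,
$$
\lim_{\sigma\to0}\frac{\log\rho_\infty}{\log\sigma}=\min\{\alpha,2\},
$$
and in addition $\rho_\infty\le K\sigma^2$ if $\alpha>2$.

*Proof.* **Upper bounds.** Compare both $x_t$ and $\tilde x_t$ with the clean trajectory started at $x^\infty\in X$. Two applications of Theorem 2, one with zero noise, give $\limsup_t\mathbb E\|\tilde x_t-x_t\|^p\le K\sigma^p$ whenever $\Lambda(p)<0$. The upper bounds follow as in Theorem 3.

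**The quadratic lower bound.** Given the data and the earlier noise, $y_t$ is fixed. Thus $\rho_t$ is at least the expected trace of the conditional covariance of $\tilde y_t$. Taylor expansion in $w_t$ yields
$$
\sqrt{\rho_t}\ge\sigma\min_{x\in Q}\big(\mathbb E\|C\nabla_uF(x,u_1)\|_{\rm Frob}^2\big)^{1/2}-K\sigma^2 .
$$
The minimum is positive by Lemma 3 and compactness.

**The fractional lower bound.** Fix $p>\alpha$ and $\epsilon>0$. Put $R=\sigma^{-1-\epsilon}$, take $H$ from Lemma 4, and choose $\theta$ independently of $\sigma$ with $\theta^H\ge\sigma^{\epsilon/2}$. Condition on the history up to an arbitrary time $t_0$, and count time from there.

By Lemma 4, there is a fixed pair $(s,j)$ with the following property. Let $\mathcal E$ be the set of input words of length $H$ for which the trajectory from $\tilde x_0$ satisfies $\max_{s\le s'\le H}\|\partial x_{s'}/\partial u_{s,j}\|\ge R$. Then $\mathcal E$ has probability at least $R^{-p}/(dH)$ under the law of the data.

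Let $\hat u$ be the noisy input word with the single coordinate $w_{s,j}$ set to zero. For $0\preceq\Sigma'\preceq\sigma^2I$, the density of $\mathcal N(0,S+\Sigma')$ is pointwise at least
$$
c_\sigma=\det(I+\sigma^2S^{-1})^{-1/2}
$$
times that of $\mathcal N(0,S)$. Hence the independent letters of $\hat u$ have densities at least $c_\sigma f$. Since $c_\sigma^H\to1$, for small $\sigma$ we get
$$
\mathbb P(\hat u\in\mathcal E)\ge R^{-p}/(2dH).
$$

Now condition on everything except $g=w_{s,j}\sim\mathcal N(0,\sigma^2)$. This fixes $\hat u$ and the clean trajectory. When $\hat u\in\mathcal E$, apply Lemma 2 with $a=\sigma$, inputs $\hat u_{s+1},\dots,\hat u_H$, and
$$
\gamma(g)=F(\tilde x_{s-1},\hat u_s+ge_j).
$$
For small $\sigma$ its hypotheses hold, because $\|\gamma(g)-\gamma(0)\|\le K\sigma$ and $R>r/(\sigma\theta^H)$. Take the clean state as the reference point in (6), and integrate. We obtain
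$$
\sum_{k=1}^H\mathbb P(\|\tilde x_k-x_k\|>\eta)\ge c\,\theta^HR^{-p}/H .\tag{11}
$$

By Lemma 3 and compactness, $\mathbb E\|CF(x,u_1)-CF(x',u_1)\|^2\ge c$ for all $x,x'\in Q$ with $\|x-x'\|\ge\eta$. Adding noise to one input changes the root mean square by at most $K\sigma$. For small $\sigma$, it follows that
$$
\mathbb E\|\tilde y_{k+1}-y_{k+1}\|^2\ge c\,\mathbb P(\|\tilde x_k-x_k\|>\eta).
$$

All constants are uniform in the history. Returning to the original time, (11) gives
$$
\max_{1\le k\le H}\rho_{t_0+k+1}\ge c\,\theta^HR^{-p}/H^2\qquad\text{for every }t_0 .
$$
Hence $\rho_\infty\ge\sigma^{p(1+\epsilon)+\epsilon}$ for small $\sigma$. Since $p>\alpha$ and $\epsilon>0$ were arbitrary, the proof is complete. ∎

## VII. Accuracy of Output Covariance Estimation

Theorem 3 of [1] approximates $\rho_t$ by $\operatorname{Tr}\hat R_t$, without an error bound. For $\Gamma=0$, the estimate is defined by $\hat P_0=0$ and
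$$
\hat P_t=(\nabla_xF)\hat P_{t-1}(\nabla_xF)^T+(\nabla_uF)\Sigma_t(\nabla_uF)^T,\qquad
\hat R_t=(\nabla G)\hat P_t(\nabla G)^T,
$$
with derivatives evaluated along the clean trajectory.

**Theorem 5.** Let $G$ be $C^2$ near $Q$, and let $\Gamma=0$.

1. Under the hypotheses of Theorem 2 with some $p\in(2,4]$,
$$
\sup_t\Big|\sqrt{\rho_t}-\sqrt{\mathbb E\operatorname{Tr}\hat R_t}\Big|\le K\sigma^{p/2}=o(\sigma).
$$
2. In the setting of Theorem 4 with $\alpha<2$,
$$
\sigma^{-2}\sup_t\big|\rho_t-\mathbb E\operatorname{Tr}\hat R_t\big|\to\infty\qquad\text{as }\sigma\to0 .
$$

*Proof.* Let $\zeta_0=0$ and $\zeta_t=(\nabla_xF)\zeta_{t-1}+(\nabla_uF)w_t$. Given the data, $\zeta_t$ is centered with covariance $\hat P_t$. The error $z_t=\tilde x_t-x_t-\zeta_t$ satisfies $z_t=(\nabla_xF)z_{t-1}+r_t$, where $r_t$ is the Taylor remainder.

Put $h_t=\|\tilde x_{t-1}-x_{t-1}\|+\|w_t\|$. Then $\|r_t\|\le K\min\{h_t,h_t^2\}\le Kh_t^{p/2}$, so $\mathbb E\|r_t\|^2\le K\sigma^p$ by (4). Since $r_s$ is determined by time $s$,
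$$
(\mathbb E\|z_t\|^2)^{1/2}\le K\sigma^{p/2}\sum_{k\ge0}M_k(2)^{1/2}.
$$
The series converges because $\Lambda(2)<0$. The Taylor remainder of $G$ obeys the same bound as $r_t$, which proves part 1.

For part 2, write $\mathbb E\operatorname{Tr}\hat R_t=\sigma^2a_t$, where $a_t$ does not depend on $\sigma$. If $a_t$ is unbounded, the supremum is infinite, since $\rho_t$ is bounded. Otherwise the claim follows from $\rho_\infty/\sigma^2\to\infty$. ∎

## VIII. Examples

**Example 1 (quadratic response with any recurrent gain).** Under Assumption 3, the $i$-th preactivation has density at most $(2\pi(BSB^T)_{ii})^{-1/2}$. Since $\int_{\mathbb R}\cosh^{-4}=4/3$,
$$
M_1(2)\le\frac{4\|A\|^2}{3\sqrt{2\pi}}\sum_{i=1}^n(BSB^T)_{ii}^{-1/2}.
$$
For any $A$, this is below one when the data drive the neurons strongly enough. Then $\alpha>2$, because $\Lambda(p)\le\Lambda(2)+(p-2)\log L$ for $p>2$. Thus $\rho_\infty$ has order $\sigma^2$, even when (1) grows exponentially.

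**Example 2 (a fractional exponent).** Take $x_t=\tanh(2x_{t-1}+Bu_t)$ and $y_t=x_t$, with standard Gaussian data. Here $X=[-1,1]$. For $B=3$, Example 1 gives $\alpha>2$. We show that $B=1/20$ gives $1<\alpha\le1.01$.

The Jacobians are positive, and a change of variables in the first step gives
$$
M_t(1)\le K\int_{-1}^1\mathbb EJ_{t-1}(z)\,dz=K\big(\mathbb E\phi_{t-1}(1)-\mathbb E\phi_{t-1}(-1)\big).
$$
The one-step laws from all states dominate a common nonzero measure, so the right side tends to zero by Doeblin's coupling. Hence $\Lambda(1)<0$. As in Example 1, this gives $\alpha>1$, and the network is not marginal.

Next let $I=[-0.2,0.2]$. With probability above $0.997$ we have $|u_s|\le3$. In that case $F(I,u_s)\supseteq I$, and the slope on $I$ is at least $2\cosh^{-2}(0.55)>1.4$. If this happens at the first $t$ steps, some subinterval of $I$ stays in $I$ and is mapped onto $I$ by $\phi_t$. On that event $\int_IJ_t^p\ge1.4^{(p-1)t}|I|$ for $p\ge1$. Therefore
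$$
M_t(p)\ge(0.997\cdot1.4^{\,p-1})^t,
$$
and $\Lambda(1.01)>0$.

Both networks have $\lambda=2$. The first has a robustness measure of order $\sigma^2$, while that of the second is nearly linear in $\sigma$.

## IX. Conclusion

For bounded analytic recurrent networks, the time-uniform response to noise is governed by the moments of the back-propagated gradient. Decay of the second moment gives a quadratic bound and validates linearized covariance estimation. Exponential growth of a lower moment rules out a quadratic bound. This suggests regularizing the mean square of a multi-step Jacobian during training, which we have not tested experimentally.

We have not determined the upper bound in the marginal case, or the subpolynomial factors when $\alpha\le2$. For ReLU networks only Theorem 1 applies.
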